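# The Cost of Smooth Scores for General Distributions in Deterministic Diffusion on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic diffusion models drive the forward process by a pairwise interaction, so that the score is Lipschitz whatever the data. We determine how large the Lipschitz constant has to be. We work on the torus $\mathbb T^d$, $d\ge2$, with uniform noise and the exact reverse vector field, and call the time integral of the Lipschitz constant the *cost*. The process may be chosen at random, but not according to the data.

The least cost needed to sample every distribution of covering dimension at most $k$, to a small expected Wasserstein-1 error $\delta$, is of order $k\log(d/\delta)$, with absolute constants. The lower bound holds for all pairwise interactions. The upper bound uses one even kernel, switched on and off, and a time-dependent potential.

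Processes that dissipate entropy are exponentially more expensive: to sample all distributions they need cost at least $c_d\delta^{-d/3}$. Positive definite kernels without a potential need cost at least $c_d\delta^{-d}$, under any bandwidth schedule. For these kernels we also find the optimal total variation error at cost $\Lambda$ on small $H^s$ balls around the uniform density, for $s>d/2+1$. It is of order $(1+\Lambda)^{-s/d}$.

## 1 Introduction

Score-based generative models produce samples by reversing a process that starts at the data (Song et al. 2021). When the data have compact support, the score of the usual stochastic process blows up at the initial time. Elamvazhuthi et al. (2024) avoid this by letting particles repel each other through a smooth kernel, as in the blob method (Carrillo, Craig, and Patacchini 2019). Their vector field has a Lipschitz constant that is valid for all data distributions.

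Their error estimate, Lemma 6.4 of that paper, concerns the porous medium limit of the process. It contains the factor $e^{LT}$, where $T$ is the time horizon and $L$ is an assumed Lipschitz constant. This leaves open what can be achieved by a process that is itself uniformly smooth. How large must $LT$ be if a single process is to sample general distributions, and do repulsive kernels attain this value?

Earlier work addresses neighboring questions. Convergence of the blob method to the porous medium equation (Craig et al. 2023; Carrillo, Gwiazda, and Skrzeczkowski 2026) concerns the forward process. Salmona et al. (2022) bound from below the Lipschitz constant of a map that generates one multimodal target. Mean-field architectures can interpolate or approximate maps between measures (Geshkovski, Rigollet, and Ruiz-Balet 2024; Furuya, Nelsen, and Cole 2026), and transformers can sample in context (Adibi et al. 2026). In our problem the sampler must be the time reversal of the same flow that moves the data.

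The closest lower bounds we know are due to Stéphanovitch and Aamari (2026). They prove slow convergence of drifting flows for Gaussian and Laplace kernels of fixed bandwidth, and they restore local exponential convergence by combining bandwidths. Their dynamics is normalized and differs from ours. The bounds below apply to all kernels and schedules at once. To our knowledge, the optimal cost of a reversed pairwise process was not known.

We work on $\mathbb T^d$ with $d\ge2$, uniform noise and the exact reverse field. We write $\Lambda=\int_0^TL(t)\,dt$, and we allow the process to be drawn at random, independently of the data. For small expected Wasserstein-1 error $\delta$, the results are as follows.

| Processes | Data | Least cost $\Lambda$ | Theorem |
|---|---|---|---|
| All pairwise, or kernel and potential | Covering dimension $\le k$ | $\Theta(k\log(d/\delta))$ | 5.2, 5.6 |
| Pairwise and entropy dissipating | All | $\ge c_d\delta^{-d/3}$ | 5.8 |
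| Any kernels, no potential | All | $\ge c_d\delta^{-d/2}$ | 5.9 |
| Positive definite kernels, no potential | All | $\ge c_d\delta^{-d}$ | 5.9 |

The case $k=d$ of the first row includes every probability measure. The last row includes the periodic, continuous-time version of Algorithm 1 of Elamvazhuthi et al. (2024) with the Gaussian kernel. So no choice of kernel gives that algorithm a worst-case error better than polynomial in $LT$. With a time-dependent potential, the error can be exponentially small in $LT/k$, and this is optimal up to the constant in the exponent.

Section 2 recalls the model, and Section 3 outlines the construction. Section 4 collects definitions, and Section 5 contains the statements and proofs. We report no experiments.

## 2 Background

Let $\mu$ be the data distribution. The forward process of Elamvazhuthi et al. (2024), with time dependence allowed, is

$$\dot X=-\nabla K_t*\rho_t(X)-\nabla V_t(X),\qquad X(0)\sim\mu,\tag{1}$$

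where $\rho_t$ is the law of $X(t)$. Their Algorithm 1 takes $V=0$. We replace their reflecting boundary by a periodic one, so that the flow is invertible.

Equation (1) is a special case of a *pairwise process* on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$,

$$\dot X=v_t(X),\qquad v_t(x)=\int b_t(x,y)\,\rho_t(dy).\tag{2}$$

Here $b$ is smooth in $(x,y)$ and, together with its derivatives, piecewise continuous in $t\in[0,T]$. Let $\Phi_t^\mu$ be the flow of $v_t$, and let $\Psi^\mu=(\Phi_T^\mu)^{-1}$. The reverse process with the exact field outputs

$$\hat\mu=\text{law of }\Psi^\mu(U),\qquad U\text{ uniform on }\mathbb T^d.$$

Using operator norms, we define the *cost* by

$$\Lambda=\int_0^TL(t)\,dt,\qquad L(t)=\max\{\|\nabla_xb_t\|_\infty,\|\nabla_yb_t\|_\infty\}.$$

It equals $LT$ for a time-independent process, and it is unchanged by rescaling time or space. For (1), we have $L(t)\le\|\nabla^2K_t\|_\infty+\|\nabla^2V_t\|_\infty$.

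## 3 Deterministic Diffusion Algorithm

The following outline describes the process that attains the optimal cost. Section 5 defines each step precisely.

> **Algorithm 1**
>
> **Parameters:** a randomly translated grid, and a random label in $\{1,\dots,B\}$ for each cell.
>
> **Forward process**
> 1. Contract most of each cell toward a point.
> 2. Move these points into a hyperplane far from the origin, and shrink a ball around the origin.
> 3. For $j=1,\dots,B$, advance the hyperplane by one unit and switch on the kernel. The cells labeled $j$ exert a weak force near the origin.
> 4. Expand a thin neighborhood of a short segment at the origin until it fills most of the torus.
>
> **Sampling:** run the process backward from a uniform point.

In reverse time, this performs inverse transform sampling. The position of the sample on the segment represents a uniform number $u$. Each cell in turn subtracts its mass from $u$. The cell at which $u$ crosses zero writes its address into the other coordinates of the sample, at a very small scale. Reversing steps 2 and 1 magnifies that address and carries the sample to the cell.

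The interactions are so weak that their total cost is bounded. The main cost comes from the changes of scale, and it is logarithmic in their size.

Randomly shifted grids are a standard device (Arora 1998), and the generation of multivariate laws from scalar noise was studied by Bailey and Telgarsky (2018). Our task is to realize the whole procedure by equation (1), without knowing the data.

## 4 Mathematical Preliminaries and Definitions

We write $|x-y|$ for the Euclidean distance on the torus, which has diameter $\sqrt d/2$. The associated Wasserstein-1 distance is $W_1$. Constants $c,C$ are absolute unless stated otherwise. A ball of radius $r$ in dimension $k$ has volume at most $(r\sqrt{2\pi e/k})^k$.

For an integer $1\le k\le d$, let $\mathcal P_k$ be the class of probability measures whose support can be covered, for each integer $j\ge2$, by $j^k$ closed axis-parallel cubes of side $1/j$. This is what we mean by *covering dimension at most $k$*. The location of the support is arbitrary, and $\mathcal P_d$ contains all probability measures.

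A *design* of cost at most $\Lambda$ is a random pairwise process, independent of the data and of $U$, whose realizations all have cost at most $\Lambda$. A nonrandom process is a special case. The *error* of a design on a class $\mathcal C$ is

$$\sup_{\mu\in\mathcal C}\mathbb E\,W_1(\hat\mu,\mu).$$

The expectation over the design is outside the distance, so outputs of different realizations are not mixed.

Put $q_t=\operatorname{div}_xb_t$. Along (2), the entropy $\int\rho_t\log\rho_t$ has derivative $-\iint q_t\,d\rho_t\,d\rho_t$. A process is *dissipative* if

$$\iint q_t(x,y)\,\rho(dx)\rho(dy)\ge0\tag{3}$$

for every $t$ and every smooth probability density $\rho$. By approximation, (3) then holds for all probability measures.

One example is (1) with $V=0$ and positive definite kernels, meaning that $\widehat K_t\ge0$. Another is Stein variational gradient descent toward the uniform law (Liu and Wang 2016). Adding a divergence-free drift preserves (3).

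Finally, $\|f\|_{H^s}=\|(1-\Delta)^{s/2}f\|_2$, and $\mathcal S(s,r)$ is the set of smooth probability densities with $\|\mu-1\|_{H^s}\le r$.

## 5 Analysis

### 5.1 A lower bound for every pairwise process

We begin with the coupling estimate of Dobrushin (1979), applied in both directions of time. It holds on a torus of any side length.

**Lemma 5.1.** *For a process of cost at most $\Lambda$, the maps $\Phi_T^\mu$ and $\Psi^\mu$ are $e^\Lambda$-Lipschitz, and*

$$|\Psi^\mu(y)-\Psi^\nu(y)|\le e^{3\Lambda}W_1(\mu,\nu)\quad\text{for all }y.$$

*Proof.* The first claim is Grönwall's inequality. For the second, couple $\mu$ and $\nu$ optimally, and let $D(t)$ be the expected distance between the two forward particles. Then $D'\le2LD$. The two vector fields therefore differ by at most $L(t)A$, where $A=e^{2\Lambda}W_1(\mu,\nu)$.

In reverse time, the distance $E$ between the two trajectories from $y$ satisfies $E'\le L(E+A)$. Hence $E\le(e^\Lambda-1)A$. ∎

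A process of low cost thus barely notices one atom among many, although it must place samples near that atom. The next proof uses the replace-one argument from algorithmic stability (Bousquet and Elisseeff 2002).

**Theorem 5.2.** *Let $1\le k\le d$ and $0<\delta\le\sqrt d/144$. If a design of cost at most $\Lambda$ has error at most $\delta$ on $\mathcal P_k$, then*

$$\Lambda\ge\frac k4\log\frac{\sqrt d}{36\delta}-1.$$

*In particular, $\Lambda\ge\frac k8\log(d/\delta)$ when $\delta$ is below an absolute constant.*

*Proof.* Put $\epsilon=\delta/\sqrt d$. First take $\mu$ to be the point mass at $0$. Lemma 5.1 gives

$$\delta\ge e^{-\Lambda}\,\mathbb E|U-\Phi_T^\mu(0)|\ge e^{-\Lambda}\sqrt d/4.$$

Thus $e^\Lambda\ge1/(4\epsilon)$.

Next embed $\mathbb T^k$ in $\mathbb T^d$ by repeating each coordinate $m=\lfloor d/k\rfloor\ge d/(2k)$ times and setting the remaining coordinates to zero. Every measure on the image belongs to $\mathcal P_k$. The preimage of a ball of radius $3\delta$ lies in a ball of radius $6\delta/\sqrt m$. So a uniform point $X$ of the image satisfies

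$$\mathbb P(|X-y|\le3\delta)\le\beta:=(36\epsilon)^k\le\tfrac14\quad\text{for every }y.$$

Let $M=\lfloor1/(4\beta)\rfloor\ge1/(8\beta)$. Let $\mu$ be the empirical measure of independent copies $X_1,\dots,X_M$ of $X$, and put $Y=\Psi^\mu(U)$.

Suppose that $e^{3\Lambda}\le M\epsilon$. Replacing $X_i$ by an independent copy changes $\mu$ by at most $\sqrt d/M$ in $W_1$. By Lemma 5.1, it moves $Y$ by at most $\delta$. The new output is independent of $X_i$, so $\mathbb P(|Y-X_i|\le2\delta)\le\beta$.

By a union bound, $Y$ is farther than $2\delta$ from all atoms with probability at least $3/4$. This gives $\mathbb EW_1(\hat\mu,\mu)\ge3\delta/2$, a contradiction.

Hence $e^{3\Lambda}>M\epsilon$. Multiplying by the first bound gives $e^{4\Lambda}\ge M/4\ge(36\epsilon)^{-k}/32$. ∎

### 5.2 A matching construction

Potentials can perform large changes of scale at logarithmic cost. The tool is the displacement interpolation of McCann (1997).

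**Lemma 5.3.** *Let $F=\mathrm{id}+\nabla\psi$ be smooth on $\mathbb R^d$, with $aI\preceq DF\preceq AI$ and $0<a\le1\le A$. Then $F$ is the time-one map of $\dot x=-\nabla V_t(x)$ for a potential satisfying*

$$\int_0^1\|\nabla^2V_t\|_\infty dt\le\log\frac Aa,\qquad\int_0^1|\nabla V_t(0)|\,dt\le|F(0)|\Big(1+\log\frac Aa\Big).$$

*If $\psi$ is periodic, so is $V_t$.*

*Proof.* Each $F_t=\mathrm{id}+t\nabla\psi$ is the gradient of a strongly convex function, and hence a diffeomorphism. Set

$$V_t=-\big(\psi+\tfrac t2|\nabla\psi|^2\big)\circ F_t^{-1}.$$

The chain rule gives $-\nabla V_t\circ F_t=\nabla\psi=\partial_tF_t$. The eigenvalues of $-\nabla^2V_t$ have the form $(\gamma-1)/(1+t(\gamma-1))$ with $\gamma\in[a,A]$. Their absolute values are at most

$$\frac{A-1}{1+t(A-1)}+\frac{1-a}{1-t(1-a)},$$

which integrates to $\log(A/a)$. The second bound follows from $-\nabla V_t(tF(0))=F(0)$. ∎

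For the rest of this subsection, let $d\ge2$ and let $n=2m+1\ge d$ be odd. Put $Z=\{-m,\dots,m\}^d$, and write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$.

A quantity is *moderate* if it is at most $n^{Ck}$. A map as in Lemma 5.3 is *cheap* if $A$, $1/a$ and $|F(0)|$ are moderate. A cheap map costs at most $Ck\log n$.

We first free one coordinate by moving the lattice into a hyperplane.

**Lemma 5.4.** *There is a composition $H$ of three cheap maps such that $H(z)=(0,c_z)$ for all $z\in Z$. The vectors $c_z$ satisfy $|c_z|\le n^2$ and are at mutual distance at least $1/n$.*

*Proof.* First apply

$$x\mapsto(x_1+x_2/n,\ x_2+x_1/n,\ x_3,\dots,x_d).$$

Then multiply the first coordinate by $c_0n^{-3}$, where $c_0$ is a small constant. The point $z$ now has first coordinate of size at most $c_0n^{-2}$. Its other coordinates are

$$c_z=(z_2+z_1/n,\ z_3,\dots,z_d).$$

The number $z_2+z_1/n\in\frac1n\mathbb Z$ determines $(z_1,z_2)$. This proves the separation claim. It also lets us choose a sum $f$ of disjoint bumps, with $\|f\|_{C^2}\le Cc_0$, that is constant near each $z_2+z_1/n$ and equal there to the corresponding first coordinate.

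Fix a smooth compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$. The third map is $x\mapsto x-\nabla(\chi(x_1)f(x_2))$. For small $c_0$, its derivative lies between $I/2$ and $3I/2$. It sends the current image of $z$ to $(0,c_z)$. ∎

The main step treats data on $Z$ and noise on a segment. Set

$$M=n^{3k},\qquad B=nM^2,\qquad\lambda=\frac1{nB}.$$

**Lemma 5.5.** *For each labeling $h:Z\to\{1,\dots,B\}$ there is a process (1) on $\mathbb R^d$ with the following properties.*

1. *It has $K_t=a(t)K$ with $a(t)\in\{0,1\}$. The kernel $K$ is even, satisfies $|K|\le1$, and is supported in a ball of moderate radius about $0$.*
2. *We have $\int\|\nabla^2K_t\|_\infty dt\le C$ and $\int\|\nabla^2V_t\|_\infty dt\le Ck\log n$. The integral $\int|\nabla V_t(0)|\,dt$ is moderate.*
3. *Suppose the data $p$ have at most $M$ atoms, all in $Z$ and with distinct labels. For $u$ uniform on $[0,1]$, start the reverse process at $(\lambda(u-\frac12),0)$. Then there is a point $z(u)$ with law $p$ such that the output is within $1/8$ of $z(u)$ with probability at least $1-2/n$.*

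*Proof.* Let $\tau=n^{-C_1k}$. Below, $P$ denotes finitely many moderate quantities that do not depend on $\tau$. We choose $C_1$ last, so that each $\tau P$ is as small as required. Put $\alpha=4/\tau$ and $\eta=1/(nM)$.

*The maps.* Let $S(x)=(\tau^{-2}x_1+\alpha,\ x')$.

Let $E$ be a smooth radial map with $E(x)=x/\tau$ for $|x|\le1$ and $E(x)=x$ for $|x|\ge3/\tau$. Its radial profile can be chosen with derivative in $[1/2,1/\tau]$. Then $DE$ is symmetric with eigenvalues in the same interval. Thus $S$ and $E^{-1}$ are cheap.

Let $G(x)=(x_1+g(x_1),x')$, where $g$ is smooth, $g=0$ on $(-\infty,1]$, $g=1$ on $[\alpha,\infty)$, and $0\le g'\le2/\alpha$. This map fixes $0$, and by Lemma 5.3 it costs at most $\tau$.

*The kernel.* Let $\kappa\ge0$ be a fixed smooth bump, rescaled to have support in $[-\eta,\eta]$ and integral one. Let $\zeta$ be a smooth cutoff equal to one on $[0,1/4]$ and zero on $[1/3,\infty)$. Define

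$$W_z(x)=\zeta(n|x|)\Big[-\lambda x_1+\tau\,\kappa\big(x_1/\lambda+\tfrac12\big)\,c_z\cdot x'\Big]$$

and

$$K(x)=\sum_{z\in Z}\big[W_z(y_z+x)+W_z(y_z-x)\big],\qquad y_z=(\alpha+h(z),c_z).$$

The summands are supported in the disjoint balls of radius $1/(3n)$ around the points $\pm y_z$. Consequently $|K|\le1$ and

$$\|\nabla^2K\|_\infty\le C\lambda n+\tau P\le C/B.$$

The constant does not depend on $d$, because the cutoff is radial and we use operator norms.

*The process.* With the kernel off, apply $H$, then $S$, then $E^{-1}$, using Lemma 5.3. For $j=1,\dots,B$, apply $G$ with the kernel off, and then run the kernel for unit time with $V=0$. We call that unit interval *stage $j$*. Properties 1 and 2 follow from the bounds above and $B\tau\le1$.

*Motion of the data.* The maps $H$ and $S$ send $z$ to $(\alpha,c_z)$, which $E^{-1}$ fixes. Each application of $G$ adds one to the first coordinate.

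Differences between atoms have first coordinate zero, whereas $K$ vanishes on $\{|x_1|\le\alpha\}$. So the atoms exert no force on one another. Throughout stage $j$, atom $z$ rests at $a_z=(\alpha+j,c_z)$.

If $h(z)=j$, then $a_z=y_z$. Otherwise $a_z$ is at distance at least $1/n$ from all the centers $\pm y_{z'}$. Hence

$$K(x-a_z)=\mathbf 1_{\{h(z)=j\}}W_z(x)\qquad\text{for }|x|<1/(4n).\tag{4}$$

*Motion of the sample.* The map $G$ is the identity on the ball in (4). While the sample stays in this ball, reversing stage $h(z)$ moves it along $\nabla W_z$ for time $p_z$. Stages whose label is carried by no atom do nothing.

Divide $[0,1]$ into consecutive intervals $I_z$ of lengths $p_z$, in decreasing order of label. Put $z(\sigma)=z$ for $\sigma\in I_z$, so that $z(u)$ has law $p$. In the variables $\phi=x_1/\lambda+\frac12$ and $\omega=x'/\tau$, the combined motion for $0\le\sigma\le1$ is

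$$\frac{d\phi}{d\sigma}=-1+\frac{\tau^2}{\lambda^2}\kappa'(\phi)\,c_{z(\sigma)}\cdot\omega,\qquad\frac{d\omega}{d\sigma}=\kappa(\phi)\,c_{z(\sigma)},$$

with $\phi(0)=u$ and $\omega(0)=0$.

The second equation gives $|\omega|\le P$. The first then gives $|\phi-(u-\sigma)|\le\tau^2P$. It follows that $|x_1|\le2\lambda$ and $|x'|\le\tau P$, so the sample does stay in the ball. Substituting into the second equation, we obtain

$$\Big|\omega(1)-\int_0^1\kappa(u-\sigma)\,c_{z(\sigma)}\,d\sigma\Big|\le\tau^2P.$$

The integral equals $c_{z(u)}$ unless $u$ is within $\eta$ of an endpoint of its interval. That exception has probability at most $2\eta M=2/n$.

It remains to apply $E$, $S^{-1}$ and $H^{-1}$. The first two maps send the sample to $(\tau(x_1-4),\omega(1))$. Outside the exceptional event, this point is within $\tau P$ of $H(z(u))$. The Lipschitz constant of $H^{-1}$ is moderate and independent of $\tau$. So the output is within $1/8$ of $z(u)$ when $C_1$ is large. ∎

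We now pass to arbitrary data and uniform noise.

**Theorem 5.6.** *Let $d\ge2$, $1\le k\le d$ and $0<\delta\le1$. There is a design of the form (1), of cost at most $Ck\log(d/\delta)$, whose error on $\mathcal P_k$ is at most $\delta$. In each realization, $K_t=a(t)K$, where $a(t)\in\{0,1\}$ and $K$ is a smooth, even, positive probability density.*

*Proof.* Let $n$ be the least odd integer with $n\ge8d/\delta$. Choose the labels $h(z)$ independently and uniformly.

*Step 1: transfer to a large torus.* In Lemma 5.5, consider the forward trajectories from $Z$ and the reverse trajectories from the segment. By properties 1 and 2 and Grönwall's inequality, they all stay in a ball of moderate radius $R$, uniformly in $h$ and $p$. Enlarge $R$ so that this ball contains $\operatorname{supp}K$ and $R\ge1+\int|\nabla V_t(0)|\,dt$.

Replace $V_t$ by $(V_t-V_t(0))\,\zeta(|x|/(4R))$. The new Hessian is bounded by

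$$C\big(\|\nabla^2V_t\|_\infty+|\nabla V_t(0)|/R\big).$$

Extend this potential and $K$ periodically, with period $\ell=10R$. The trajectories above are unchanged. We obtain a process on $\mathbb R^d/\ell\mathbb Z^d$ that satisfies property 3 and has cost at most $\Lambda_0=Ck\log n$. Call it the *core*, and denote its reverse maps by $\Psi_0^\nu$.

*Step 2: the first and last maps.* Let $\theta$ be defined by

$$4\ell d^{3/2}e^{3\Lambda_0}\theta=1/n.$$

Then $1/\theta$ is moderate. Divide $[-\ell/2,\ell/2]$ into $n$ equal intervals $A_{-m},\dots,A_m$. Their products are the cells $C_z$, $z\in Z$. The *middle* of an interval is the concentric subinterval of relative length $1-\theta$.

Let $Q$ act on each coordinate by an odd, increasing circle diffeomorphism with two properties. It sends the middle of $A_i$ into $[i-\theta,i+\theta]$. For $-m\le i<m$, it sends the common endpoint of $A_i$ and $A_{i+1}$ to $i+\frac12$. In particular,

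$$|y-z|\le\tfrac14\quad\Longrightarrow\quad Q^{-1}(y)\in C_z.\tag{5}$$

Let $N$ also act coordinatewise by odd, increasing circle diffeomorphisms. On the middle of $[-\ell/2,\ell/2]$, it multiplies the first coordinate by $\lambda/\ell$ and each other coordinate by $\theta/\ell$.

Smoothed piecewise linear maps meet these requirements with moderate derivatives and inverse derivatives. An odd periodic displacement has mean zero, so it is the derivative of a periodic function. Lemma 5.3 therefore realizes $Q$ and $N^{-1}$ by periodic potentials, at cost $Ck\log n$.

The full forward process is $Q$, then the core, then $N^{-1}$. Rescale it to the unit torus by replacing $K$ with $\ell^{-2}K(\ell\,\cdot)$, and likewise for $V_t$. The cost is unchanged. The rescaled kernel has absolute value at most $1/100$, so adding a constant makes it a positive probability density. Finally, translate all the potentials by one uniform random vector, independent of $h$.

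*Step 3: the error.* Fix $\mu\in\mathcal P_k$. Since the noise is translation invariant, we may translate the data instead of the potentials. We compute on the large torus. Put $p_z=\mu(C_z)$, and regard $p$ as a measure on $Z$.

The support of $\mu$ is covered by $n^{2k}$ cubes of side $\ell/n^2$. After the random translation, each cube meets on average $(1+1/n)^d\le e$ cells. So $p$ has more than $M$ atoms with probability at most $3/n$. If it has at most $M$ atoms, two of them share a label with probability at most $M^2/B=1/n$.

Let $\beta$ be the $\mu$-mass of the points with some coordinate outside all the middles of the $A_i$. Then

$$\mathbb E\beta\le d\theta,\qquad W_1(Q_\#\mu,p)\le\sqrt d\,(\theta+\ell\beta).$$

For $U$ uniform on $[-\ell/2,\ell/2]^d$, put $u=U_1/\ell+\frac12$ and $U_0=(\lambda(u-\frac12),0)$. In the same way,

$$\mathbb E|N(U)-U_0|\le\sqrt d\,(\theta+\ell d\theta).$$

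Lemma 5.1, applied to the core, now gives

$$\mathbb E\big|\Psi_0^{Q_\#\mu}(N(U))-\Psi_0^{p}(U_0)\big|\le4\ell d^{3/2}e^{3\Lambda_0}\theta=1/n.$$

This distance exceeds $1/8$ with probability at most $8/n$.

Combine these bounds with property 3 and (5). Outside an event of probability at most $(3+1+8+2)/n$, the output lies in $C_{z(u)}$. For designs to which property 3 applies, couple the output with a point drawn from $\mu$ conditioned on $C_{z(u)}$. That point has law $\mu$. For the other designs use any coupling.

On the unit torus, a cell has diameter at most $\sqrt d/n$. Therefore

$$\mathbb EW_1(\hat\mu,\mu)\le\frac{\sqrt d}n+\frac{14}n\cdot\frac{\sqrt d}2=\frac{8\sqrt d}n\le\delta.\qquad∎$$

Theorems 5.2 and 5.6 together show that the optimal cost is of order $k\log(d/\delta)$, for $d\ge2$ and $\delta$ below an absolute constant.

### 5.3 Dissipative processes

We next show that a process which dissipates entropy cannot be nearly this cheap. Grönwall estimates give only logarithmic lower bounds, so we follow volumes instead of distances. The next lemma is an $L^1$ counterpart of the relation between divergence and Hellinger distance in Khesin et al. (2013).

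**Lemma 5.7.** *Let $J_t=\det D\Phi_t^\mu$. Then $\hat\mu$ has density $J_T$, and*

$$\|J_t-1\|_1\le\int_0^t\|\operatorname{div}v_\sigma\|_1\,d\sigma.$$

*If $\mu$ has a density, then $\|J_t-\mu\|_1=\|\rho_t-1\|_1$.*

*Proof.* We have $\partial_tJ_t=((\operatorname{div}v_t)\circ\Phi_t^\mu)J_t$. When $\mu$ has a density, we also have $\mu=(\rho_t\circ\Phi_t^\mu)J_t$. All three claims follow by a change of variables. ∎

**Theorem 5.8.** *Let $0<\delta\le\sqrt d/68$. Suppose a design of cost at most $\Lambda$ has only dissipative realizations and has error at most $\delta$ on $\mathcal P_d$. Then*

$$1+d\Lambda\ge\frac13\Big(\frac{\sqrt d}{17\delta}\Big)^{d/3}.$$

*Proof.* Let $\mu$ be the empirical measure of $M$ independent uniform points, and condition on the design. The atoms solve $\dot x_i=M^{-1}\sum_jb_t(x_i,x_j)$. By (3), the divergence of this system on $(\mathbb T^d)^M$ satisfies

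$$\frac1M\sum_{i,j}q_t(x_i,x_j)+\frac1M\sum_i(\operatorname{div}_yb_t)(x_i,x_i)\ge-dL(t).$$

By Liouville's formula, the joint density of the atoms is at most $e^{d\Lambda}$ at all times. This bound does not depend on $M$.

We claim that $\int q_t(x,y)\,dy=0$ for all $x$. Since $q_t$ is a divergence in $x$, we have $\int q_t(x,y)\,dx=0$. Apply (3) to the mixture of the uniform law, with weight $1-\theta$, and the point mass at $x$, with weight $\theta$. Dividing by $\theta$ and letting $\theta\to0$ gives $\int q_t(x,y)\,dy\ge0$. This continuous function of $x$ has integral zero, so it vanishes.

Fix $x$ and $t$, and put

$$D=\operatorname{div}v_t(x)=\frac1M\sum_jq_t(x,x_j(t)).$$

We compare with independent particles by a change of measure, as in Jabin and Wang (2018). Since $|q_t|\le dL(t)$, Hoeffding's lemma and the density bound give

$$\mathbb Ee^{\gamma|D|}\le2\exp\Big(d\Lambda+\frac{\gamma^2d^2L(t)^2}{2M}\Big)\qquad\text{for all }\gamma>0.$$

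Jensen's inequality and optimization in $\gamma$ yield $\mathbb E|D|\le dL(t)\sqrt{2(1+d\Lambda)/M}$. By Lemma 5.7,

$$\mathbb E\|\hat\mu-1\|_1\le\sqrt{2(1+d\Lambda)^3/M}.\tag{6}$$

A ball of radius $4\delta$ has volume at most $\beta=(17\delta/\sqrt d)^d\le1/4$. Take $M=\lfloor1/(4\beta)\rfloor\ge1/(8\beta)$. The points farther than $4\delta$ from every atom then have volume at least $3/4$. Averaging also over the design,

$$\delta\ge\mathbb EW_1(\hat\mu,\mu)\ge4\delta\Big(\frac34-\frac12\,\mathbb E\|\hat\mu-1\|_1\Big).$$

So $\mathbb E\|\hat\mu-1\|_1\ge1$. With (6), this gives $(1+d\Lambda)^3\ge1/(16\beta)$. ∎

### 5.4 Kernels without a potential

When $V=0$, translation invariance gives stronger bounds, and the hard distributions can be smooth and positive. For positive definite kernels we match the lower bound on Sobolev balls by truncating the Coulomb kernel. The untruncated kernel is used for generation by Xu et al. (2022), and its gradient flow is studied by Boufadène and Vialard (2023).

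**Theorem 5.9.** *Let $d\ge2$ and $s>d/2+1$, and let $r>0$ be small enough in terms of $d$ and $s$. Consider designs of the form (1) with $V=0$ and cost at most $\Lambda$. Constants in this theorem and its proof may depend on $d$, and those concerning $\mathcal S(s,r)$ may also depend on $s$ and $r$.*

*(a) Put $\gamma=1$ if all the kernels $K_t$ are positive definite, and $\gamma=2$ otherwise. Every such design satisfies*

$$\sup_{\mu\in\mathcal P_d}\mathbb EW_1(\hat\mu,\mu)\ge c(1+\Lambda)^{-\gamma/d},\qquad\sup_{\mu\in\mathcal S(s,r)}\mathbb E\|\hat\mu-\mu\|_1\ge c(1+\Lambda)^{-\gamma s/d}.$$

*(b) There is a nonrandom schedule of positive definite kernels, of cost at most $\Lambda$, for which*

$$\sup_{\mu\in\mathcal S(s,r)}\|\hat\mu-\mu\|_1\le C(1+\Lambda)^{-s/d}.$$

*Proof of (a).* For $R\ge1$, let $\Xi$ contain one vector from each pair $\pm\xi$ of primitive integer vectors with $|\xi|\le R$. Primitive vectors have positive density when $d\ge2$, so $|\Xi|\ge cR^d$.

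Write $q_t=-\Delta K_t$, and let $q_t^\xi$ be the part of its Fourier series on $\mathbb Z\xi\setminus\{0\}$. These frequency sets are disjoint. For positive definite kernels,

$$\sum_{\xi\in\Xi}\|q_t^\xi\|_1\le\sum_{\xi\in\mathbb Z^d}\widehat q_t(\xi)=q_t(0)\le dL(t).$$

For general kernels, Cauchy–Schwarz and Parseval bound the same sum by $|\Xi|^{1/2}dL(t)$.

Take $R=C(1+\Lambda)^{\gamma/d}$ with $C$ large, and put $I_\xi=\int_0^T\|q_t^\xi\|_1\,dt$. Some nonrandom $\xi\in\Xi$ then has $\mathbb EI_\xi\le1/10$. For this $\xi$, the event $I_\xi\le1/5$ has probability at least $1/2$.

Let $\mu=1+a\cos(2\pi\xi\cdot x)$ with $0<a\le1/2$. By uniqueness, $\rho_t$ remains invariant under all translations $y$ with $\xi\cdot y\in\mathbb Z$. Its spectrum therefore lies in $\mathbb Z\xi$, and

$$\operatorname{div}v_t=q_t^\xi*(\rho_t-1).$$

Put $D(t)=\|J_t-1\|_1$. Lemma 5.7 gives $\|\rho_t-1\|_1\le D(t)+a$, and hence

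$$D(t)\le\int_0^t\|q_\sigma^\xi\|_1\,(D(\sigma)+a)\,d\sigma.$$

On the event above, Grönwall's inequality gives $D(T)\le a(e^{1/5}-1)\le a/4$. Therefore

$$\int\cos(2\pi\xi\cdot x)\,(\mu-\hat\mu)\,dx\ge\frac a2-\frac a4=\frac a4.$$

This implies $W_1(\hat\mu,\mu)\ge a/(8\pi R)$ and $\|\hat\mu-\mu\|_1\ge a/4$. Choose $a=1/2$ for the first claim. For the second, choose $a=cR^{-s}$, so that $\mu\in\mathcal S(s,r)$.

*Proof of (b).* Let $R_t=e^{t/(4s)}$. Set $\widehat K_t(\xi)=(2\pi|\xi|)^{-2}$ for $0<|\xi|\le R_t$, and zero otherwise. Then $L(t)\le CR_t^d$, so the cost up to time $T$ is at most $C(R_T^d-1)$.

Let $\Pi_t$ be the orthogonal projection onto these frequencies. The function $f=\rho_t-1$ is smooth in space, has mean zero, and satisfies

$$\partial_tf+v_t\cdot\nabla f+(1+f)\Pi_tf=0,\qquad\operatorname{div}v_t=\Pi_tf.\tag{7}$$

Consider the maximal initial time interval on which $\|f\|_{H^s}\le2r$. For small $r$, Sobolev embedding gives $\|f\|_\infty\le1$ there. Also $\|f-\Pi_tf\|_2\le2rR_t^{-s}$. Multiplying (7) by $f$ and integrating,

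$$\frac d{dt}\|f\|_2^2=-2\|\Pi_tf\|_2^2-\int f^2\,\Pi_tf\le-\|f\|_2^2+8r^2e^{-t/2}.$$

It follows that

$$\|f\|_2\le4re^{-t/4}=4rR_t^{-s}.\tag{8}$$

Fix $s'\in(d/2+1,s)$. The commutator and product estimates of Kato and Ponce (1988), in their periodic form and combined with Sobolev embedding, state that

$$\|[(1-\Delta)^{s/2},g]\nabla f\|_2+\|gf\|_{H^s}\le C\big(\|g\|_{H^{s'}}\|f\|_{H^s}+\|g\|_{H^s}\|f\|_{H^{s'}}\big).$$

Apply this with $g$ a component of $v_t$, and with $g=\Pi_tf$. Each Sobolev norm of these functions is bounded by the same norm of $f$, uniformly in $t$. The linear term in (7) contributes $-\|\Pi_tf\|_{H^s}^2\le0$ to the energy estimate. Integrating the remaining transport term by parts gives

$$\frac d{dt}\|f\|_{H^s}^2\le C\|f\|_{H^{s'}}\|f\|_{H^s}^2.$$

By interpolation and (8), $\|f\|_{H^{s'}}\le4re^{-(1-s'/s)t/4}$. Hence $\|f\|_{H^s}\le re^{C_{d,s}r}$, which is less than $2r$ for small $r$. So the maximal interval is $[0,\infty)$, and (8) holds for all times.

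Lemma 5.7 now gives $\|\hat\mu-\mu\|_1\le4rR_T^{-s}$. Choose $T$ so that the cost bound $C(R_T^d-1)$ equals $\Lambda$. ∎

## 6 Conclusion

On the torus in dimension $d\ge2$, with the exact reverse field and a data-independent random design, the optimal Lipschitz cost of deterministic diffusion is of order $k\log(d/\delta)$ for small $\delta$. Uniformly smooth scores are thus compatible with exponential accuracy on general distributions. That accuracy is lost if the process dissipates entropy, or if it is of the form (1) with no potential.

The optimal construction shows what equation (1) can do, and it is not a training method. Its kernel is neither positive definite nor an approximate identity, and the cost does not measure the size of its description. It also uses the vector field away from the data trajectories, where the score matching objective gives no control.

We do not know whether Theorem 5.6 holds without the random choices. We have also not proved upper bounds for general distributions that match Theorem 5.8 or Theorem 5.9(a).
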